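# Nobody Has to Watch the Whole Film: Block Matrix Approximation with a Budget for Every Row

Claude

*Autonomous unpublished manuscript*

## Abstract

The Block CUR method of Oswal, Jain, Xu and Eriksson approximates a matrix of audience reactions by showing a whole video to a few users and selected scenes to the others. We ask whether anyone has to watch the whole video. Suppose the matrix has $m$ rows and $G$ column blocks, its top-$k$ column space has incoherence at most $\mu_0$, and nothing else is assumed. We study the largest number of blocks that must be read from a single row to come within a factor $1+\varepsilon$ of the best rank-$k$ error. The answer depends on the number $t$ of rounds of sampling. For fixed $t$, $\varepsilon$ and $\mu_0\ge5$, it is $\Theta(k^{1-1/t}G^{1/t})$, for audience sizes ranging from $G\ln G$ up to an exponential in $k$. In particular, with the two rounds that Block CUR uses, $\Theta(\sqrt{kG})$ scenes per user are necessary and sufficient. With $O(\log G)$ rounds the budget falls to $\widetilde O\big(\frac k\varepsilon(1+\mu_0G/m)\big)$, which is optimal up to logarithmic factors for any number of rounds. The algorithms run in polynomial time and need no assumption on the row space, the singular values, the noise or the block width.

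## 1 Introduction

A CUR decomposition approximates a matrix $A\in\mathbb R^{m\times n}$ from some of its rows and columns [2]. Oswal et al. [1] extended it to settings where columns can only be obtained in predefined blocks. Their algorithm has two rounds. It reads a uniform sample of complete rows, uses them to decide which column blocks matter, and then reads those blocks in every row. Most rows are read only in part, but the rows of the first round are read in full.

**Biometric data analysis.** In the motivating application of [1], a row is one user's physiological response to a video and a block is a scene. The users of the first round must sit through everything. This is feasible for one episode, but not for a long series or a catalogue. The binding constraint is then the time that can be asked of any one person. Recruiting more people does not shorten the longest session in Block CUR.

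**Why the work is hard to share.** The guarantee of [1] assumes that no user is exceptional, but it allows exceptional scenes. A single scene may provoke a reaction seen nowhere else, and then everyone must watch it. Showing each user a random set of scenes therefore fails. Nor can such a scene be recognized by the size of the reaction, because its importance depends on how it relates to all the other scenes. Complete rows reveal these relations directly. Without them, the relations must be pieced together from different people.

**Main contributions.** We call the largest number of blocks read from one row the *load*. Under the same assumption as [1], and with the same relative-error guarantee, we prove the following.

- A $t$-round algorithm has load $O(k^{1-1/t}G^{1/t})$ for fixed $t,\varepsilon,\mu_0$ and enough users (Theorem 1).
- No $t$-round algorithm does better when $k\gtrsim t\log m$, even for matrices of rank exactly $k$ (Theorem 2).
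- With no limit on rounds, the optimal load is $\frac k\varepsilon(1+\mu_0G/m)$ up to logarithmic factors, for sufficiently large $m$ and $G$ (Theorems 3 and 4).

## 2 Setup and background

### 2.1 Notation

The columns of $A$ are partitioned into $G$ nonempty blocks of arbitrary widths. We write $A_i$ for row $i$ and $A_k=U_{A,k}\Sigma_{A,k}V_{A,k}^T$ for the truncated SVD. Put

$$U=U_{A,k},\qquad Z=U^TA,\qquad E=A-UZ,\qquad \Delta=\|E\|_F^2=\|A-A_k\|_F^2 .$$

The column space incoherence is $\mu=\frac mk\max_i\|U_i\|_2^2$. All projections are orthogonal and act on row vectors from the right. Since $U^TE=0$, every projection $P$ satisfies

$$\|A(I-P)\|_F^2=\Delta+\|Z(I-P)\|_F^2-\|EP\|_F^2. \tag{1}$$

### 2.2 The load problem and other related work

**Definition 1.** A *query* $(i,j)$ returns the entries of row $i$ in block $j$. A *$t$-round algorithm* submits $t$ batches of queries, each chosen from its random bits and the earlier answers, and outputs a matrix $\widehat A$. It has *load* $c$ if it never makes more than $c$ queries to one row, counted over all rounds. It is *$\varepsilon$-accurate* if, for every $A$ with $\mu\le\mu_0$, with probability at least $0.9$,

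$$\|A-\widehat A\|_F\le(1+\varepsilon)\|A-A_k\|_F .$$

As in [1], the output may have rank above $k$. It is not literally a product $CUR$, since no complete row is available.

The CUR algorithms of [1–4] read complete rows, so their load is $G$. Matrix completion from uniform samples spreads its queries evenly, but it needs both the row space and the column space to be incoherent. In that model, optimal sample sizes for exact recovery are now known [9], and Kelner et al. [8] tolerate arbitrary noise with the error amplified by $k^{1.5+o(1)}$.

The closest work is that of Krishnamurthy and Singh [5]. They showed that adaptive sampling removes the row space assumption and that nonadaptive sampling cannot. They recover matrices of rank $k$ exactly. For higher rank they obtain additive error $\varepsilon\|A\|_F$, assuming that every column is flat. Later adaptive methods [6, 7] restrict the noise or read complete rows. Gonen et al. [10] limit the number of attributes seen per example, with the goal of learning a subspace to additive error. We know of no earlier relative-error guarantee with load $o(G)$ under the assumption of [1], and of no earlier trade-off between load and rounds.

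Several of our tools have precedents. Merging and truncating subspaces along a tree is standard in distributed SVD [11], and it has been combined with sampled least squares for tree tensor networks [12]. Our row estimator is the least-squares method of Dolbeault and Chkifa [13], followed by a Monte Carlo correction of the kind used in [14]. Other unbiased estimators appear in [15]. Hiding one layer of an instance per round is a familiar way to prove adaptivity lower bounds [16, 17].

## 3 The Relay algorithm

The algorithm describes each segment of the video by a low-dimensional subspace. A panel of users receives the subspaces of several neighbouring segments, watches just enough to estimate its own reactions within them, and passes on one subspace for their union. It relies on the following estimator.

**Lemma 1.** *Let $P$ be a known projection of rank $d$ and let $0<\gamma\le1$. One can choose at most $10d/\gamma$ random coordinates, using only $P$ and $\gamma$, and compute from those coordinates of any vector $a$ a vector $y=yP$ with*

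$$\mathbb E\,y=aP,\qquad \mathbb E\|y-aP\|_2^2\le\gamma\|a(I-P)\|_2^2 .$$

We call $y$ a *$\gamma$-estimate* of $aP$. For a row of $A$ it costs one round and at most $10d/\gamma$ queries. Different estimates always use independent randomness.

### 3.1 Algorithm details

Let $C$ be a large absolute constant, and set

$$d=\lceil Ctk/\varepsilon\rceil,\qquad b=\lceil (G/k)^{1/t}\rceil,\qquad r=\lceil C\mu_0k(\ln 2G+1/\varepsilon)\rceil .$$

If $G\le db$ or $r\ge m$, we read the whole matrix and return $A_k$, which is within all the upper bounds below. Otherwise $G>k$, $b\ge2$ and $t\ge2$.

**Algorithm 1 (Relay).**

1. *Segments.* Split the blocks into $\lceil G/(db)\rceil$ segments of at most $db$ blocks each. These form level 1. Form each further level by uniting the segments of the previous level in groups of $b$, with one group possibly smaller. Stop after $t-1$ levels, or earlier if a single segment remains.
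2. *Panels.* Draw a uniform permutation of the rows and repeat it periodically. Cut this sequence into consecutive pieces, one per segment, of length $r_\ell=\ell^2r$ at level $\ell$. Each piece is the *panel* of its segment, and its positions are *seats*.
3. *Round $\ell$.* For each segment of level $\ell$, with column set $J$, form a matrix $Y$ with one row per seat.
   - At level 1, a seat held by user $i$ contributes $A_{i,J}$.
   - At higher levels it contributes a $1$-estimate of $A_{i,J}P$, where $P$ is the direct sum of the children's projections.

   The segment's own projection is onto the top $d$ right singular vectors of $Y$, omitting any with singular value zero.
4. *Last round.* Let $P_*$ be the direct sum of the projections at the top level. For every $i$, output an $(\varepsilon/100)$-estimate of $A_iP_*$.

The computation consists of SVDs and least-squares problems of polynomial size.

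### 3.2 Theoretical results and discussion

**Theorem 1.** *For every $t\ge1$ and $\varepsilon\in(0,1)$, Algorithm 1 is $\varepsilon$-accurate, uses at most $t$ rounds, and has load*

$$O\!\left(\frac{tk}{\varepsilon}\Big[\Big(\frac Gk\Big)^{1/t}+\frac1\varepsilon\Big]+\frac{\mu_0kG}{m}\Big[\ln 2G+\frac1\varepsilon\Big]\right).$$

*The output can be made to have rank at most $k$ if the first term is multiplied by $1/\varepsilon$.*

The second term vanishes as the audience grows. The first does not, and the next theorem shows that its dependence on $k$ and $G$ is correct.

**Theorem 2.** *Let $\mu_0\ge5$, $G\ge2^tk$ and $m\ge k\ge2t\log_2(20mt)$. For any $\varepsilon>0$, every $\varepsilon$-accurate $t$-round algorithm has load at least*

$$\frac{k}{80t}\Big(\frac Gk\Big)^{1/t}.$$

*This holds even if $A$ is promised to have rank $k$.*

**Corollary 1.** *Fix $t$, $\varepsilon\in(0,1)$ and $\mu_0\ge5$. If $G\ge2^tk$ and $G\ln G\le m\le2^{k/(2t)}/(20t)$, the least load of an $\varepsilon$-accurate $t$-round algorithm is $\Theta(k^{1-1/t}G^{1/t})$.*

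When many rounds are allowed, the last round of Algorithm 1 becomes the bottleneck, with a cost proportional to $1/\varepsilon^2$. A different ending reduces this cost.

**Theorem 3.** *For $\varepsilon\in(0,1)$ there is a polynomial-time $\varepsilon$-accurate algorithm with $O(\ln 2G)$ rounds and load*

$$O\!\left(\frac k\varepsilon\Big[\ln 2G+\ln^2\frac1\varepsilon\Big]+\frac{\mu_0kG}{m}\Big[\ln 2G+\frac1\varepsilon\Big]\right).$$

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Suppose $\varepsilon\le1/48$, $\mu_0\ge512$, $G\ge C_0(k+\ln m)/\varepsilon^2$ and $m\ge C_0\mu_0k/\varepsilon^2$. Then every $\varepsilon$-accurate algorithm, with any number of rounds, has load $\Omega\big(\frac k\varepsilon(1+\mu_0G/m)\big)$.*

**Table 1.** Load for relative error $1+\varepsilon$, in the parameter ranges stated above.

| Result | Rounds | Load |
|---|---|---|
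| Block CUR [1] | $2$ | $G$ |
| Corollary 1 | $2$ | $\Theta(\sqrt{kG})$ |
| Corollary 1 | fixed $t$ | $\Theta(k^{1-1/t}G^{1/t})$ |
| Theorems 3 and 4 | $O(\log G)$ | $\widetilde\Theta\big(\frac k\varepsilon(1+\mu_0G/m)\big)$ |

**Number of rounds.** Take $m=G$ and $k=\lceil\log_2^2G\rceil$, with $\varepsilon$ and $\mu_0\ge5$ fixed. Theorems 1 and 2 show that $\Theta(\log G/\log\log G)$ rounds are necessary and sufficient for polylogarithmic load. In the same setting, Block CUR reads only polylogarithmically many blocks per row *on average*, in two rounds. The extra rounds are therefore the price of sharing the work evenly.

**Block stable rank.** The sample bounds of [1] improve with the block stable rank, the least stable rank of a column block of $V_{A,k}^T$. This parameter cannot improve the exponent $1/t$. For blocks of width $s$ dividing $k$, Theorem 2 holds with $k/s$ in place of $k$ (keeping $m\ge k$) for rank-$k$ matrices whose block stable rank has its largest possible value $s$. See Appendix A.4.

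**Incoherence.** The upper bounds use only that $U$ has orthonormal columns, that its squared row norms are at most $\mu_0k/m$, and that $Z=U^TA$. For an arbitrary matrix, the output therefore competes with the best approximation whose columns lie in a $\mu_0$-incoherent subspace of dimension $k$.

### 3.3 Proof sketch of main results

By (1), it suffices to keep $\|Z(I-P)\|_F^2$ small. The following deterministic lemma bounds what one truncation adds to it.

**Lemma 2.** *Let $Y=\widetilde UB+F$, where $\widetilde U$ has $k$ columns and $\widetilde U^T\widetilde U\succeq\frac12I$. Let $P'$ project onto the top $d'\ge2k$ right singular vectors of $Y$, omitting any with singular value zero. Then*

$$\|B(I-P')\|_F^2\le\frac{8k}{d'}\|F\|_F^2+8\|\widetilde U^TF\|_F^2 .$$

A panel's estimates may be as noisy as the residual itself. However, their errors are independent and centred, so they nearly cancel in $\widetilde U^TF$. Summing over the levels gives the next lemma, from which Theorem 1 follows quickly.

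**Lemma 3.** *Steps 1–3 of Algorithm 1 have load $O(db+rG/m)$. They produce a projection $P_*$ of rank at most $d+kb$, and $\|Z(I-P_*)\|_F^2\le\varepsilon\Delta$ with probability at least $0.98$.*

For Theorem 2 we plant nested random sets of scenes. Each set carries about $k/t$ new factors, at a much smaller scale than those of the set before it. Unless one user sees more scenes of a set than it has factors, those factors conceal the next set. An algorithm with small load therefore uncovers only one set per round.

For Theorem 3 we repeatedly halve the rank of the projection. At each stage, either the subspace captures enough of $E$ to pay for the estimation noise, or it captures so little that halving is almost free. The algorithm need not know which case holds, because a final small regression in each row combines all the stages. Theorem 4 is a biased-coin argument.

## 4 Conclusion

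Complete rows are not needed for the relative-error guarantee of Block CUR. With $t$ rounds, the longest viewing session can be reduced to about $k^{1-1/t}G^{1/t}$ scenes, and no further in the range of Corollary 1.

Some questions remain open. The hard matrices of Theorem 2 are badly conditioned and have $k\gtrsim t\log m$, so better trade-offs may hold for well-conditioned matrices or very small rank. We have not determined the dependence on $\varepsilon$ for fixed $t$, or closed the logarithmic gap between Theorems 3 and 4. The constants are not optimized, and the method has not been tested on data.

## A Supplementary material

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The case $d=0$ is trivial. For $d\ge2$ we use [13, Theorem 1.1, equation (2), with $\kappa=0$]. It gives $4d$ random coordinates and weights, chosen in polynomial time from $P$ alone, whose weighted least-squares fit $\hat a=\hat aP$ satisfies

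$$\mathbb E\|a-\hat a\|_2^2\le5\|a(I-P)\|_2^2 .$$

For $d=1$, write $P=w^Tw$, draw $j$ with probability $w_j^2$, and set $\hat a=(a_j/w_j)w$. The same bound then holds with constant 2.

Independently draw $q=\lceil5d/\gamma\rceil$ further coordinates $j_1,\dots,j_q$ with probabilities $p_j=\|e_j^TP\|_2^2/d$, and put

$$y=\hat a+\frac1q\sum_{u=1}^q\frac{(a-\hat a)_{j_u}}{p_{j_u}}\,e_{j_u}^TP .$$

Given $\hat a$, each summand has mean $(a-\hat a)P$ and second moment at most $d\|a-\hat a\|_2^2$. Hence $\mathbb Ey=aP$, and the variance is at most $(5d/q)\|a(I-P)\|_2^2$. In total $4d+q\le10d/\gamma$ coordinates are used, and none depends on $a$. ∎

*Proof of Lemma 2.* We have $B=\widetilde U^\dagger Y-\widetilde U^\dagger F$, with $\|\widetilde U^\dagger\|_F^2\le2k$ and $\|\widetilde U^\dagger F\|_F\le2\|\widetilde U^TF\|_F$. Since $Y-F$ has rank at most $k$, Weyl's inequality gives

$$\|Y(I-P')\|_2^2=\sigma_{d'+1}^2(Y)\le\sigma_{d'+1-k}^2(F)\le\frac2{d'}\|F\|_F^2 .$$

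Substitute these bounds into

$$\|B(I-P')\|_F^2\le2\|\widetilde U^\dagger\|_F^2\,\|Y(I-P')\|_2^2+2\|\widetilde U^\dagger F\|_F^2 .\qquad∎$$

### A.2 Proof of Lemma 3

**Load and rank.** Let $n_\ell=\lceil G/(db^\ell)\rceil$ be the number of segments at level $\ell$. Then $n_1\le2G/(db)$. A further level is formed only when $n_\ell\ge2$, so $n_{\ell+1}\le\frac23n_\ell$. The number of seats is thus at most

$$rn_1\sum_{\ell\ge1}\ell^2(2/3)^{\ell-1}=45rn_1 .$$

Each user holds at most $\lceil45rn_1/m\rceil$ seats, and a seat costs at most $10db$ queries. The load is therefore at most $10db+900rG/m$.

The top level has one segment or $\lceil G/(db^{t-1})\rceil$ segments. Hence $\operatorname{rank}P_*\le d+G/b^{t-1}\le d+kb$.

**Panels.** Fix a segment of level $\ell$ with column set $J$. Write $E_J$ and $Z_J$ for the restrictions of $E$ and $Z$ to these columns. Let $\widetilde U$ and $\widetilde E$ consist of the rows of $U$ and $E_J$ indexed by the segment's seats, multiplied by $\sqrt{m/r_\ell}$. The rows of $\widetilde U$ have squared norm at most $\mu_0k/r_\ell$.

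Write $r_\ell=am+a'$ with $0\le a'<m$. The panel consists of $a$ copies of $[m]$ and a uniform subset of size $a'$. The complete copies contribute nothing to $\widetilde U^T\widetilde E$, because $U^TE_J=0$. The remaining terms are centred and sampled without replacement, so their pairwise inner products have nonpositive expectation. Therefore

$$\mathbb E\|\widetilde E\|_F^2=\|E_J\|_F^2,\qquad \mathbb E\|\widetilde U^T\widetilde E\|_F^2\le\frac{\mu_0k}{r_\ell}\|E_J\|_F^2. \tag{2}$$

Let $\mathcal G$ be the event that $\frac12I\preceq\widetilde U^T\widetilde U\preceq2I$ for every panel. For a panel with $a\ge1$ these inequalities always hold. For $a=0$, the matrix Chernoff bound without replacement [18, Theorem 2.2] shows that they fail with probability at most $2ke^{-r_\ell/(8\mu_0k)}$. There are at most $3G$ panels and $k\le G$, so $\Pr(\mathcal G)\ge0.99$ for large $C$.

**One segment.** Condition on a permutation in $\mathcal G$ and on all earlier rounds. No independence between panels will be needed.

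Let $P$ be the segment's input projection, with $P=I$ at level 1, and let $P'$ be its output. Put

$$\psi=\|Z_J(I-P)\|_F^2,\qquad \phi=\|Z_J(I-P')\|_F^2 .$$

The range of $P'$ lies in that of $P$, so $\phi=\psi+\|Z_JP(I-P')\|_F^2$.

After rescaling by $\sqrt{m/r_\ell}$, the panel's matrix is $Y=\widetilde UZ_JP+F$ with $F=\widetilde EP+N$. The rows of $N$ are independent and centred, and

$$\mathbb E\|N\|_F^2\le\|(\widetilde UZ_J+\widetilde E)(I-P)\|_F^2\le4\psi+2\|\widetilde E(I-P)\|_F^2 .$$

Consequently

$$\mathbb E\|F\|_F^2\le4\psi+2\|\widetilde E\|_F^2,\qquad 
\mathbb E\|\widetilde U^TF\|_F^2\le\|\widetilde U^T\widetilde E\|_F^2+\frac{\mu_0k}{r_\ell}\big(4\psi+2\|\widetilde E\|_F^2\big).$$

With $\theta_\ell=k/d+\mu_0k/r_\ell$, Lemma 2 gives

$$\mathbb E\phi\le\psi+8\theta_\ell\big(4\psi+2\|\widetilde E\|_F^2\big)+8\|\widetilde U^T\widetilde E\|_F^2. \tag{3}$$

**All levels.** Let $x_\ell$ be the unconditional expectation of $\mathbf 1_{\mathcal G}\sum\phi$, where the sum is over the segments of level $\ell$, and let $x_0=0$. A segment's $\psi$ is the sum of its children's values of $\phi$, and each level partitions the columns. Thus (2) and (3) give

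$$\Delta+x_\ell\le(1+32\theta_\ell)(\Delta+x_{\ell-1}).$$

Moreover $\sum_\ell\theta_\ell\le tk/d+2\mu_0k/r\le3\varepsilon/C$. For large $C$ we obtain

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Z(I-P_*)\|_F^2\big]\le(e^{96\varepsilon/C}-1)\Delta\le\varepsilon\Delta/100 .$$

Markov's inequality completes the proof. ∎

### A.3 Proof of Theorem 1

The last round costs $O((d+kb)/\varepsilon)$ queries per row. Together with Lemma 3, this gives the stated load.

On the event of Lemma 3, (1) gives $\|A(I-P_*)\|_F^2\le(1+\varepsilon)\Delta$. The output is $Y=AP_*+N$ with $N=NP_*$. By Markov's inequality, $\|N\|_F^2\le\varepsilon\|A(I-P_*)\|_F^2$ with probability at least $0.99$. Then

$$\|A-Y\|_F^2=\|A(I-P_*)\|_F^2+\|N\|_F^2\le(1+\varepsilon)^2\Delta .$$

For an output of rank at most $k$, use $(\varepsilon^2/100)$-estimates, so that $\|N\|_F\le\varepsilon\sqrt{2\Delta}$ with the same probability. Return the truncated SVD $Y_k$. Comparing $Y_k$ with $UZP_*$ gives $\|AP_*-Y_k\|_F\le\|EP_*\|_F+2\|N\|_F$. By (1),

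$$\|A-Y_k\|_F^2\le(1+\varepsilon)\Delta+4\|N\|_F\sqrt\Delta+4\|N\|_F^2\le(1+15\varepsilon)\Delta .$$

Rescale $\varepsilon$ by a constant. ∎

### A.4 Proof of Theorem 2

In this proof put $q=\lfloor(k-1)/t\rfloor$ and $b=\lfloor(G/q)^{1/t}\rfloor$. The hypotheses give

$$q\ge\frac k{2t}\ge\log_2(20mt),\qquad b\ge2,\qquad \frac{qb}{20}\ge\frac k{80t}\Big(\frac Gk\Big)^{1/t}.$$

Suppose that a $t$-round algorithm has load $c\le qb/20$. We use one column of each block and set the others to zero, so a query reveals one entry of an $m\times G$ matrix.

**The instance.** Choose nested sets of columns as follows.

- $J_1=[G]$.
- For $2\le a\le t$, $J_a$ is a uniform subset of $J_{a-1}$ of size $qb^{t+1-a}$.
- $J_{t+1}=\{j^*\}$, with $j^*$ uniform in $J_t$.

Put $q_1=k-1-(t-1)q$, $q_2=\dots=q_t=q$ and $q_{t+1}=1$. These numbers sum to $k$.

Let $X_a\in\mathbb R^{m\times q_a}$ have independent standard Gaussian entries. Let $W_a\in\mathbb R^{q_a\times G}$ have independent standard Gaussian entries in the columns $J_a$ and zeros elsewhere. For a small $\eta>0$, define

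$$A^{[a]}=\sum_{u\le a}\eta^uX_uW_u,\qquad A=A^{[t+1]} .$$

The supports are nested and $\sum_{u\ge a}q_u\le|J_a|$ for every $a$. So the $k$ rows of the matrices $W_a$ are almost surely linearly independent. Hence $A$ has rank $k$, and its column space is that of an $m\times k$ Gaussian matrix.

By [19, Lemma 2.2], the squared norm of the projection of a fixed unit vector onto this space exceeds $5k/m$ with probability at most $e^{k(\ln5-4)/2}\le e^{-k}$. Thus $\mu\le5$ with probability at least $0.95$. An $\varepsilon$-accurate algorithm must therefore return $A$ exactly with probability at least $0.85$.

We show that every deterministic algorithm of load $c$ returns $A$ with probability at most $0.1+o(1)$. Here $o(1)$ refers to $\eta\to0$ and is uniform over algorithms. Averaging over the random bits then gives a contradiction.

**Each layer conceals the next.** Let $\Omega_a(M)$ be the set of entries queried in the first $a$ rounds on input $M$. Say that a set of entries *crowds* $J$ if, in some row, it contains more than $q$ entries with columns in $J$. For $1\le a\le t$, define

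$$p_a=\Pr\big[\Omega_{a-1}(A^{[a]})\text{ crowds }J_a\big],$$

so that $p_1=0$. Let $\mathcal J=(J_1,\dots,J_{t+1})$.

**Lemma 4.** *For $1\le a\le t$, the laws of $(\mathcal J,\Omega_a(A^{[a]}))$ and $(\mathcal J,\Omega_a(A^{[a+1]}))$ differ by at most $p_a+o(1)$ in total variation.*

*Proof.* The set $\Omega_a$ is determined by the answers of the first $a-1$ rounds. The case $a=1$ is therefore trivial, and for $a\ge2$ it suffices to couple these answers.

Condition on $\mathcal J$, on all the $W_u$, and on all the $X_u$ with $u\ne a$. Outside the columns $J_a$, the two inputs are then fixed and equal. For $j\in J_a$, subtract the fixed entry of $A^{[a-1]}$ and divide by $\eta^a$. The two answers to a query $(i,j)$ become

$$x_iw_j\qquad\text{and}\qquad x_iw_j+\eta H_{ij}.$$

Here $x_i$ is row $i$ of $X_a$, $w_j$ is column $j$ of $W_a$, and $H=X_{a+1}W_{a+1}$ is fixed.

Process the queries one at a time, ignoring repetitions. Stop just before any query that would crowd $J_a$. Suppose the two runs agree so far, and the next query is $(i,j)$ with $j\in J_a$. Let $S\subseteq J_a$ be the set of columns already queried in row $i$, and let $W_S$ consist of those columns of $W_a$. Then $|S|<q$, so $w_j$ and the columns of $W_S$ are almost surely linearly independent.

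In either run, the past answers constrain $x_i$ only by fixing $x_iW_S$. In both runs the next answer is therefore conditionally Gaussian, with the same variance

$$\operatorname{dist}(w_j,\operatorname{span}W_S)^2>0 .$$

The two conditional means differ by $\eta\,(H_{ij}-H_{i,S}W_S^\dagger w_j)$.

There are finitely many triples $(i,j,S)$. Hence the next answers can be coupled to agree except with probability $\eta\Lambda$, where $\Lambda$ is almost surely finite and depends only on the conditioned variables. In particular, $\Lambda$ depends on neither $\eta$ nor the algorithm.

The runs thus separate before stopping with probability at most $\mathbb E\min\{1,mG\eta\Lambda\}$, which is $o(1)$ by dominated convergence. The run on $A^{[a]}$ stops during the first $a-1$ rounds with probability $p_a$. ∎

**Induction over the rounds.** Let $a<t$. Given $J_1,\dots,J_a$ and $A^{[a]}$, the set $J_{a+1}$ is a uniform subset of $J_a$ of density at most $1/b$. Therefore

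$$\Pr\big[\Omega_a(A^{[a]})\text{ crowds }J_{a+1}\big]\le m\binom c{q+1}b^{-(q+1)}\le m\Big(\frac e{20}\Big)^{q+1}\le\frac1{20t}.$$

Lemma 4 gives $p_{a+1}\le p_a+\frac1{20t}+o(1)$, and hence $p_t\le\frac1{20}+o(1)$.

Given $J_t$ and $A^{[t]}$, the column $j^*$ is uniform in $J_t$, and $|J_t|\ge qb$. Lemma 4 with $a=t$ now gives

$$\Pr\big[(1,j^*)\in\Omega_t(A)\big]\le\frac c{qb}+p_t+o(1)\le0.1+o(1).$$

Finally, fix every variable except the first entry $x$ of $X_{t+1}$. This entry affects only $A_{1j^*}$, and it does so with an almost surely nonzero coefficient. Whether $(1,j^*)$ is queried does not depend on $x$. If it is not queried, the output does not depend on $x$ either, and so it equals $A$ with probability zero. ∎

**Remark.** For blocks of width $s$, replace $W_a$ by $W_a\otimes I_s$ and give $X_a$ a total of $sq_a$ columns. If $m\ge ks$, the resulting matrix has rank $ks$. Its row space has an orthonormal basis of the form $V\otimes I_s$, where $V$ has no zero row, so every block has stable rank exactly $s$. The proof is unchanged, except that an answer in Lemma 4 is a Gaussian vector whose covariance is a positive multiple of $I_s$. This proves the claim in Section 3.2.

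### A.5 Proof of Theorem 3

We may assume $m\ge\mu_0k/\varepsilon$, since otherwise the bound allows us to read everything.

**The algorithm.** Run steps 1–3 of Algorithm 1 with $t=\lceil\log_2G\rceil+1$. Unless the whole matrix is read, $b=2$, $d<G$, and the top level is a single segment. Thus $P_0=P_*$ has rank at most $d=O(k\ln(2G)/\varepsilon)$.

Let $T$ be the least integer with $2^Tk\ge d$. For $0\le\tau<T$, put

$$d_\tau=2^{T-\tau}k,\qquad \gamma_\tau=\min\Big\{2^{-\tau/2},\frac{\varepsilon d_\tau}{Tk}\Big\}.$$

At stage $\tau$, form $Y^{(\tau)}=AP_\tau+N^{(\tau)}$ from $\gamma_\tau$-estimates of all $m$ rows. If $\tau<T-1$, let $P_{\tau+1}$ project onto the top $d_{\tau+1}$ right singular vectors of $Y^{(\tau)}$, as in Lemma 2.

After the last stage, let $\Pi_i$ project onto the span of the $i$th rows of $Y^{(0)},\dots,Y^{(T-1)}$. Output an $(\varepsilon/100)$-estimate of $A_i\Pi_i$ for every $i$.

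**Load.** These steps use $T+1=O(\ln2G)$ rounds. Their load is

$$O\Big(\sum_\tau\frac{d_\tau}{\gamma_\tau}+\frac T\varepsilon\Big)=O\Big(d+\frac{kT^2}\varepsilon\Big).$$

Since $T^2=O(\ln^2(1/\varepsilon)+\ln2G)$, adding the load from Lemma 3 gives the stated bound.

**Accuracy.** Put $\phi_\tau=\|Z(I-P_\tau)\|_F^2$ and $\rho_\tau=\|A(I-P_\tau)\|_F^2$. By (1), $\rho_\tau\le\Delta+\phi_\tau$. Condition on a projection $P_0$ with $\phi_0\le\varepsilon\Delta$.

Let $\sigma$ be the first stage at which

$$\|EP_\sigma\|_F^2\ge100\gamma_\sigma\rho_\sigma, \tag{4}$$

and let $\sigma=T-1$ if there is none. Whether $\sigma=\tau$ is determined before the samples of stage $\tau$ are drawn.

For $\tau<\sigma$, apply Lemma 2 with $\widetilde U=U$, $B=ZP_\tau$ and $F=EP_\tau+N^{(\tau)}$. Given the past, the failure of (4) and the identity $U^TE=0$ imply

$$\mathbb E\|F\|_F^2\le101\gamma_\tau\rho_\tau,\qquad \mathbb E\|U^TF\|_F^2\le\frac{\mu_0k}m\gamma_\tau\rho_\tau .$$

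Therefore

$$\mathbb E[\phi_{\tau+1}-\phi_\tau\mid\text{past}]\le\Big(\frac{1616\,\varepsilon}T+8\varepsilon\,2^{-\tau/2}\Big)(\Delta+\phi_\tau).$$

The coefficients sum to $O(\varepsilon)$. Iterating this bound for the process stopped at $\sigma$ gives $\mathbb E\phi_\sigma=O(\varepsilon)\Delta$.

By Markov's inequality, with probability at least $0.98$ we have both $\phi_\sigma=O(\varepsilon)\Delta$ and $\|N^{(\sigma)}\|_F^2\le100\gamma_\sigma\rho_\sigma$. By (1),

$$\|A-Y^{(\sigma)}\|_F^2=\Delta+\phi_\sigma-\|EP_\sigma\|_F^2+\|N^{(\sigma)}\|_F^2 .$$

If (4) holds, the last two terms have a nonpositive sum. Otherwise $\sigma=T-1$, and so $\gamma_\sigma\le2\varepsilon$. In both cases the right side is at most $(1+O(\varepsilon))\Delta$.

With probability at least $0.99$, the final output has squared error at most

$$(1+\varepsilon)\sum_i\|A_i(I-\Pi_i)\|_2^2\le(1+\varepsilon)\|A-Y^{(\sigma)}\|_F^2 .$$

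The total failure probability is at most $0.05$. Rescale $\varepsilon$ by a constant. ∎

### A.6 Proof of Theorem 4

**The instances.** Put $\delta=\sqrt{12\varepsilon}\le\frac12$ and $G'=k\lfloor G/k\rfloor$. We use an $M\times G'$ submatrix with at most one column from each block, and set all other entries to zero. Partition the submatrix into $K$ equal *cells* in one of two ways.

- **(I)** Take $M=m$ and split the columns into $k$ equal groups. A cell is the part of one row in one group, so $K=mk$.
- **(II)** Take $M$ to be the least multiple of $k$ that is at least $256m/\mu_0$, so that $M\le512m/\mu_0\le m$. Split the $M$ rows into $k$ equal groups. A cell is the part of one column in one group, so $K=kG'$.

Give each cell an independent uniform sign, and let $B$ equal $\delta$ times that sign on the cell. Then $\operatorname{rank}B\le k$. Given $B$, let the entries of the submatrix of $A$ be independent $\pm1$ variables with mean $B$. Put $N=A-B$ and $S=MG'$.

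By taking $C_0$ large, we ensure that $M$ and $G'$ exceed $k/\delta^4$ by as large a constant factor as we wish. In particular, $S/K\ge\delta^{-4}$, and both $K$ and $\delta^2S$ are large.

**Incoherence.** Let $V$ be an orthonormal basis of the row space of $B$. We use three standard bounds [20, Theorems 4.6.1, 4.4.5 and 6.3.2]. With probability at least $0.99$, all of the following hold:

- The $(K/k)\times k$ matrix of cell signs has least singular value at least $\frac12\sqrt{K/k}$.
- $\|N\|_2=O(\sqrt M+\sqrt{G'})$.
- $\max_i\|N_iV\|_2=O(\sqrt{k+\ln m})$.

For large $C_0$ these imply

$$\sigma_k^2(B)\ge\frac{\delta^2S}{4k},\qquad \|N\|_2\le\frac\delta2\sigma_k(B),\qquad \max_i\|N_iV\|_2\le\delta\sqrt{G'} .$$

Hence $\sigma_k(A)\ge\sigma_k(B)/2$. From $V_{A,k}=A^TU\Sigma_{A,k}^{-1}$ we get

$$\|(I-VV^T)V_{A,k}\|_2\le\|N\|_2/\sigma_k(A)\le\delta .$$

From $U=AV_{A,k}\Sigma_{A,k}^{-1}$ we then get

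$$\|U_i\|_2\le\frac{\|B_i\|_2+\|N_iV\|_2+\delta\|N_i\|_2}{\sigma_k(A)}\le\frac{4\delta\sqrt{G'}}{\sigma_k(A)}\le16\sqrt{\frac kM}.$$

Thus $\mu\le256m/M\le\mu_0$.

**What accuracy requires.** We have $\|A\|_F^2=S$ and $\|A_k\|_F\ge\langle A,B\rangle/\|B\|_F$. The last quantity has mean $\delta\sqrt S$ and variance at most 1. So $\Delta\le S(1-\delta^2/2)$ with probability at least $0.99$.

On this event, an accurate output satisfies

$$\|A-\widehat A\|_F^2\le(1+3\varepsilon)\Delta\le S(1-\delta^2/4).$$

Let $\xi=\widehat A/\|\widehat A\|_F$, with $\xi=0$ if $\widehat A=0$. Since $\|A-\widehat A\|_F^2\ge S-\langle A,\xi\rangle^2$, an $\varepsilon$-accurate algorithm has

$$\Pr\big[\langle A,\xi\rangle^2\ge\delta^2S/4\big]\ge0.88. \tag{5}$$

**What few queries reveal.** An algorithm of load $c$ reads at most $Q=Mc$ entries of the submatrix. Given its random bits and the answers so far, the cell signs are independent.

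Let $\nu$ be the conditional mean of one cell's sign. A new answer $y\in\{\pm1\}$ in that cell changes $\nu$ by

$$\frac{\delta y(1-\nu^2)}{1+\delta y\nu},$$

which has absolute value at most $2\delta$. These means are martingales that start at zero. At the end, therefore, $\mathbb E\sum_{\rm cells}\nu^2\le4\delta^2Q$.

The conditional mean of $A$ has squared Frobenius norm at most $Q+\delta^2(S/K)\sum\nu^2$. The conditional covariance of its entries is block diagonal over the cells, with norm at most $1+\delta^2S/K$. The matrix $\xi$ is determined by the bits and the answers, so

$$\mathbb E\langle A,\xi\rangle^2\le Q+\frac{4\delta^4SQ}K+1+\frac{\delta^2S}K .$$

If $Q\le K/(100\delta^2)$, the right side is at most $\delta^2S/10$. This contradicts (5) by Markov's inequality.

Hence $c>K/(100\delta^2M)$. Instance (I) gives $c=\Omega(k/\varepsilon)$, and instance (II) gives $c=\Omega(\mu_0kG/(\varepsilon m))$. ∎
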